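# Large-scale Bundle Size Pricing: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Under bundle size pricing (BSP), a customer pays for a number of items and then chooses which items to take. Suppose that all items have the same marginal cost, and that valuations are non-negative, i.i.d., of finite variance, and above cost with positive probability. Abdallah, Asadpour, and Reed proved, under a continuity condition on the quantile function, that offering a single size asymptotically earns the profit of perfect price discrimination. Their proof rests on limit theorems for order statistics. We give a short, self-contained proof that uses only the variance of a sum and the inequalities of Cauchy–Schwarz and Markov. It is based on the fact that a customer's valuation is a Lipschitz function of the square root of the bundle size. The proof covers the same size and the same prices, needs no continuity condition, and requires only pairwise independence.

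## 1. Introduction

Offers such as "any ten channels for one monthly fee" let a firm sell in bundles while leaving their contents to the customer. This freedom matters when items are costly to supply. A bundle of the whole catalog contains items that the customer values below cost, whereas a customer who is limited to a suitable number of items leaves most of these out.

Abdallah, Asadpour, and Reed (2017), henceforth AAR, showed how effective such an offer can be. Their main theorem (Theorem 1) concerns a firm that sells $N$ items, each with marginal cost $c$, to customers with i.i.d. non-negative valuations of finite variance. The firm offers one size: the expected number of items valued above $c$, rounded down. It charges the expected valuation of that size, less a discount that is large relative to $\sqrt N$ and small relative to $N$. Under a continuity condition on the quantile function, this policy extracts a fraction of the available surplus that tends to one.

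The difficulty is that the valuation of a size is a sum of order statistics, which are dependent. One must both locate its mean and show that its fluctuations are at most of order $\sqrt N$. AAR do so with the strong law of large numbers, the Glivenko–Cantelli theorem, the convergence of empirical quantiles, and three theorems of Stigler (1974), one of which is a central limit theorem.

In this paper, we obtain both facts from one elementary estimate. The number of items that a customer values above cost is random, and his valuation of *that* size is an ordinary sum of independent variables. The square root of this random size fluctuates by $O(1)$. Meanwhile, the valuation is Lipschitz in the square root of the size, with a constant of order $\sqrt N$. Replacing the random size by the offered one therefore changes the valuation by only $O(\sqrt N)$ on average.

The argument proves the theorem in full and also strengthens it. The continuity condition can be dropped, and pairwise independence suffices. The firm may also use a closed-form price, for which AAR require an additional tail condition.

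## 2. Related Literature

The study of bundling with many items goes back to Bakos and Brynjolfsson (1999) for items with zero marginal cost, and to Armstrong (1999) for two-part tariffs with positive costs. The last step of our proof, pricing slightly below a concentrated valuation, is theirs. BSP itself was studied by Hitt and Chen (2005) and, numerically, by Chu et al. (2011).

Ma and Simchi-Levi (2015) sharpened Armstrong's analysis and noted that, when costs are equal, a cost-based tariff is a BSP menu. That the *optimal* BSP menu extracts almost all of the surplus thus follows from this earlier work. However, the tariff offers every size. The additional content of AAR's theorem is that one prescribed size is enough, and their proof is the only earlier one that we know of. We keep their model, their policy, and their upper bound on profit, which we rederive below. All statement numbers and comparisons refer to their 2017 manuscript; we have not examined the text of the 2021 journal version.

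In statistics, sums of the largest observations are studied as trimmed sums. Stigler (1973) showed that trimmed means are asymptotically normal only when the population quantiles at the trimming points are unique. This explains the continuity condition in a proof based on normality. Comparing a sum cut at a fixed rank with a sum cut at a fixed value is a classical device in this literature, and we borrow it. For example, Gribkova (2017) bounds such a remainder by the deviation of a binomial count times the deviation of a sample quantile, and then applies the Cauchy–Schwarz inequality. Our Lipschitz bound makes it unnecessary to study the sample quantile. The fact that square roots stabilize the variance of counts is also classical (Anscombe 1948).

Finally, under full independence, the inequality of Efron and Stein (1981) could replace the central limit theorem in AAR's proof. It controls only the variance, so the mean would still need its own argument.

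## 3. Bundle Size Pricing with Identical Positive Marginal Costs

A firm sells $N$ items to $M$ customers and incurs a cost $c>0$ for each item that it delivers. Customer $m$ values item $n$ at $X_{m,n}\ge 0$, wants at most one unit of each item, and has additive valuations. We write $X$ for a generic valuation and $F_X$ for its distribution, which does not depend on $N$.

**Assumption 1.** *All customers' valuation vectors have the same distribution. For each $m$, the valuations $X_{m,1},\dots,X_{m,N}$ are pairwise independent with common distribution $F_X$. Moreover, $\mathbb E[X^2]<\infty$ and $\mathbb P(X>c)>0$.*

This includes the i.i.d. model of AAR. The last condition only excludes the case in which there is no surplus, where the ratios in their theorem are undefined. Set

$$
s=\sqrt{\mathbb E[X^2]},\qquad t^*=1-F_X(c),\qquad v=\mathbb E[X\,1\{X>c\}],\qquad w=\mathbb E[(X-c)^+]=v-ct^*>0 .
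$$

Let $V_{m,N}(n)$ be the sum of the $n$ largest valuations of customer $m$, with $V_{m,N}(0)=0$. The firm posts a menu $p$ with $p(0)=0$ and $p(n)\in[0,\infty]$ for $1\le n\le N$. Customer $m$ selects a size $\zeta_m$ that maximizes $V_{m,N}(n)-p(n)$, with ties broken in any way. The firm earns

$$
\pi(p)=\sum_{m=1}^M\big(p(\zeta_m)-c\,\zeta_m\big).
$$

We first bound this profit from above. A customer never pays more than his valuation, so

$$
p(\zeta_m)-c\,\zeta_m\le V_{m,N}(\zeta_m)-c\,\zeta_m\le\sum_{n=1}^N(X_{m,n}-c)^+ .
$$

Summing over customers and taking expectations gives

$$
\sup_p\mathbb E[\pi(p)]\le MNw. \tag{1}
$$

The right-hand side is the expected profit under perfect price discrimination. The following theorem shows that one size asymptotically attains it. Proofs are given in the Appendix.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $k=\lfloor Nt^*\rfloor$. Let $a_N$ be either $\mathbb E[V_{1,N}(k)]$ or $Nv$, and let $g$ be any function with $g(N)/\sqrt N\to+\infty$ and $g(N)/N\to0$. For $n=1,\dots,N$, set*

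$$
\mathcal P(n)=\begin{cases}a_N-g(N)&\text{if } n=k,\\ +\infty&\text{if } n\ne k.\end{cases}
$$

*Then*

$$
\lim_{N\to\infty}\frac{\mathbb E[\pi(\mathcal P)]}{MN\,\mathbb E[(X-c)^+]}
=\lim_{N\to\infty}\frac{\sup_p\mathbb E[\pi(p)]}{MN\,\mathbb E[(X-c)^+]}=1. \tag{2}
$$

The choice $a_N=\mathbb E[V_{1,N}(k)]$ gives Theorem 1 of AAR, without their hypothesis that the quantile function $F_X^{-1}(u)=\inf\{x\ge0:F_X(x)\ge u\}$ is continuous at $F_X(c)$. That hypothesis fails for every finitely supported distribution with $0<F_X(c)<1$. For instance, it fails when valuations are $0$ or $2$ with equal probability and $c=1$.

The choice $a_N=Nv$ gives their closed-form price. To see this, recall their limiting valuation curve

$$
\bar V(t)=\int_0^tF_X^{-1}(1-r)\,dr,\qquad 0\le t\le1 .
$$

Since $F_X^{-1}(1-r)>c$ exactly when $r<t^*$, we have $v=\bar V(t^*)$. AAR justify this price under the additional condition $\int_0^\infty\sqrt{F_X(x)(1-F_X(x))}\,dx<\infty$. Theorem 1 shows that a finite variance is enough.

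## 4. Convergence Rate

The estimate behind Theorem 1 holds for every $N$, and so it yields explicit guarantees. The results of this section are by-products and are not used in the proof of the theorem. The first concerns the firm's profit.

**Proposition 1.** *Suppose that Assumption 1 holds and that $\varepsilon_N=(5s/w)^{1/2}N^{-1/4}\le1$. Then offering only the size $\lfloor Nt^*\rfloor$, at the price $N(v-\varepsilon_Nw)$, earns an expected profit of at least $(1-\varepsilon_N)^2MNw$.*

We do not claim that this rate is the best possible. The second result shows that the same estimate holds along the entire valuation curve.

**Proposition 2.** *Suppose that the valuations are non-negative and i.i.d., with $s^2=\mathbb E[X^2]<\infty$. Then, for every $N\ge1$ and every $t\in[0,1]$,*

$$
\mathbb E\left|\frac1N V_{1,N}(\lfloor Nt\rfloor)-\bar V(t)\right|\le\frac{5s}{\sqrt N}.
$$

The constant does not depend on $t$, and atoms or gaps in the distribution do not affect it.

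## 5. Conclusion

With equal marginal costs and under Assumption 1, a single bundle size works because it closely imitates the efficient purchase of all items valued above cost. Quantifying this takes one deterministic inequality and two variance calculations, and no limit theory for order statistics. We have not revisited AAR's further results on unequal costs, budgets, multiple customer types, or the exact convergence rate at zero cost.

---

# Appendix

Throughout, we fix one customer and write $X_n=X_{m,n}$ and $V(n)=V_{m,N}(n)$.

## A. Proofs of Section 3

Theorem 1 follows from a single estimate.

**Lemma A1.** *Under Assumption 1, for every $N\ge1$ and $k=\lfloor Nt^*\rfloor$,*

$$
\mathbb E\,|V(k)-Nv|\le5s\sqrt N .
$$

**Proof of Lemma A1.** Let $Q=\sum_{n=1}^NX_n^2$, so that $\mathbb E[Q]=Ns^2$. The $j$th largest valuation $Y_j$ satisfies $jY_j^2\le Q$. Hence $Y_j\le\sqrt{Q/j}\le2\sqrt Q\,(\sqrt j-\sqrt{j-1})$, and summing over $j$ gives

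$$
|V(a)-V(b)|\le2\sqrt Q\,\big|\sqrt a-\sqrt b\big|\qquad\text{for all } a,b\in\{0,\dots,N\}. \tag{A1}
$$

Let $I_n=1\{X_n>c\}$ and $K=\sum_nI_n$. The $K$ items with $I_n=1$ are the most valued ones, so $V(K)=\sum_nX_nI_n$. By pairwise independence,

$$
\mathbb E[K]=Nt^*,\quad \operatorname{Var}(K)\le Nt^*,\qquad \mathbb E[V(K)]=Nv,\quad \operatorname{Var}(V(K))\le Ns^2. \tag{A2}
$$

Since $0\le\sqrt{Nt^*}-\sqrt k\le1$, we have

$$
\big|\sqrt K-\sqrt k\big|\le\big|\sqrt K-\sqrt{Nt^*}\big|+1\le\frac{|K-Nt^*|}{\sqrt{Nt^*}}+1 .
$$

By (A2), the right-hand side has $L^2$ norm at most $2$. Therefore, by (A1), (A2), and the Cauchy–Schwarz inequality,

$$
\mathbb E|V(k)-Nv|\le2\,\mathbb E\Big[\sqrt Q\,\big|\sqrt K-\sqrt k\big|\Big]+\mathbb E|V(K)-Nv|\le4s\sqrt N+s\sqrt N. \qquad\square
$$

**Proof of Theorem 1.** Take $N$ large enough that $k\ge1$ and $g(N)>0$. By Lemma A1, both choices of $a_N$ satisfy $|a_N-Nv|\le5s\sqrt N$. The profit from each sale is therefore

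$$
\mathcal P(k)-ck=Nv-cNt^*+o(N)=Nw+o(N).
$$

In particular, the price is positive for large $N$. The customer buys whenever $V(k)>a_N-g(N)$. By Markov's inequality and Lemma A1, he declines with probability at most

$$
\frac{\mathbb E|V(k)-a_N|}{g(N)}\le\frac{10s\sqrt N}{g(N)}\longrightarrow0 .
$$

Hence $\mathbb E[\pi(\mathcal P)]=MNw\,(1+o(1))$. Together with (1), this gives both limits in (2). $\square$

## B. Proofs of Section 4

**Proof of Proposition 1.** The Cauchy–Schwarz inequality gives $w^2\le v^2\le s^2t^*$. Thus $\varepsilon_N\le1$ implies $Nt^*\ge25$, and the offered size $k$ is positive. Since $k\le Nt^*$, each sale earns at least $(1-\varepsilon_N)Nw\ge0$. By Markov's inequality and Lemma A1, each customer declines with probability at most $5s\sqrt N/(\varepsilon_NNw)=\varepsilon_N$. Multiplying the profit per sale by the probability of a sale and summing over customers proves the claim. $\square$

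**Proof of Proposition 2.** The case $t=0$ is trivial, so let $t>0$. We may take $X_n=F_X^{-1}(1-U_n)$, where the $U_n$ are independent and uniform on $(0,1)$. Set $I_n=1\{U_n\le t\}$ and $K=\sum_nI_n$. Since $F_X^{-1}$ is non-decreasing, every item with $I_n=1$ is valued at least as highly as every item with $I_n=0$. Hence $V(K)=\sum_nX_nI_n$.

Moreover, $\mathbb E[I_n]=t$ and $\mathbb E[X_nI_n]=\bar V(t)$. Thus (A2) holds with $t$ and $\bar V(t)$ in place of $t^*$ and $v$. The rest of the proof of Lemma A1 uses only (A1) and (A2), and it gives $\mathbb E|V(\lfloor Nt\rfloor)-N\bar V(t)|\le5s\sqrt N$. Dividing by $N$ completes the proof. $\square$
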